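\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\Poss}{\nm{Poss}}
\newcommand{\view}{\nm{view}}
\newcommand{\adom}{\nm{adom}}
\newcommand{\flow}{\nm{flow}}
\newcommand{\tower}{\nm{tower}}
\newcommand{\rst}{\!\upharpoonright\!}
\newcommand{\mymu}{\mu\mathcal{L}_p}

\begin{document}

\title{Deciding Boundedness of Stratified\\ Situation Calculus Action Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
First-order $\mu$-calculus verification is decidable for situation calculus
action theories that are \emph{bounded}, i.e., in which a constant limits the
number of tuples in every fluent in every executable situation. A proposed
constant can be checked, but whether some constant exists is undecidable in
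general. We show that it is decidable for \emph{stratified} theories. Their
preconditions mention only a self-contained base of fluents. The other fluents
form strata, which may query earlier strata by arbitrary first-order formulas
and their own stratum at the key of the tuple being updated. Non-key arguments
range over the key and the objects active in earlier strata. Bounds are assumed
for the base and the initial situation, but none for the strata. We prove that
such a theory is either unbounded or bounded by a computable cutoff, and that
deciding which is \textsc{Tower}-complete. Feedback from the strata into the
preconditions makes the problem undecidable. We also show that such feedback is
implicit in online execution, where an agent performs only actions that it
knows to be possible. For a fixed satisfiable and bounded initial description,
verification over the online executions of bounded theories is decidable if and
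only if the description names every object that may occur in a fluent. Hence
boundedness alone does not make online verification decidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

Basic action theories in the situation calculus \cite{MH69,Reiter01} describe
dynamic domains with infinitely many objects, and their temporal properties are
undecidable in general. De Giacomo, Lesp\'erance and Patrizi \cite{DLP16} found
a remarkably liberal condition under which verification becomes decidable. It
is enough that the theory be \emph{bounded}: for some $b$, no fluent contains
more than $b$ tuples in any executable situation. The same hypothesis underlies
much of the work on data-aware processes \cite{BCDDM13,BLP14,CDMP18}.

But how does one find out whether a given theory is bounded? Two tools are
offered in \cite{DLP16}. One is a list of specification patterns that guarantee
boundedness. The other is an algorithm that checks a proposed value of $b$.
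Trying $b=1,2,\ldots$ eventually certifies a bounded theory, but runs forever on
an unbounded one. In general this cannot be avoided, since the existence of a
bound is undecidable, and research has accordingly concentrated on sufficient
conditions \cite{BCDDM13,BCDM14}. The conclusion of \cite{DLP16} asks for a
systematic account of how specifications achieve boundedness. It also asks how
the two notions of boundedness that have been proposed for an agent's knowledge
\cite{DLP13,DLPV16} can be reconciled. This paper addresses both questions.

Our main result is that \emph{the existence of a bound is decidable for
stratified action theories}. Such a theory has a \emph{base}, a self-contained
set of fluents that includes those occurring in preconditions. We assume that
bounds are known for the base and for the initial situation. This is automatic
when the base is propositional and the initial situation is a database. The
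remaining fluents are arranged in \emph{strata}. Their axioms may query earlier
strata in any first-order way, and may create, erase or move arbitrarily many
tuples at once. The essential restriction is that, within one stratum, the data
stored under a key cannot inspect the data stored under unrelated keys. The
class covers context-free and acyclic successor state axioms of any arity, as
well as cyclic life cycles of individual records. For this class we obtain an
exact test: there is a computable cutoff such that a theory that ever exceeds it
is unbounded. The cutoff is necessarily non-elementary, and the decision problem
is \textsc{Tower}-complete.

The obvious methods do not apply. An unbounded theory need not have a loop whose
repetition makes the state grow (Example~\ref{ex:sessions}). Counting the stored
objects leads to Petri nets with resets, whose boundedness is undecidable
\cite{DFS98}, and does not even describe binary fluents. Instead, we use the
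sunflower lemma to extract from a large fluent many keys that overlap only in a
common core. Such keys affect each other in just one way: they compete for the
few places available in the base and in the parameters of each action. We show
that this competition is exactly a network flow problem, and then apply the
method of Colcombet, Fijalkow and Ohlmann \cite{CFO21} for deciding whether a
regular family of networks has bounded flow.

The restriction on preconditions cannot be dropped, and the reason bears on the
second question. An agent that acts \emph{online} performs an action only if it
knows the action to be possible, so its whole state of knowledge feeds back into
the preconditions. We show that a single unknown object lets this state encode
two counters, even though every model of the theory is bounded. More precisely,
for a fixed satisfiable and bounded initial description, online verification of
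bounded theories is decidable if and only if finitely many ground fluent atoms
are initially possible. This is the condition of \cite{DLP13}, which thus turns
out to be necessary. It follows that the decidability of online verification
stated in \cite{DLPV16} for bounded theories needs a further hypothesis.

The paper proceeds as follows. Section~\ref{sec:prelim} recalls bounded action
theories, and Section~\ref{sec:strat} introduces stratified ones. We prove the
main result in Section~\ref{sec:main} and determine the complexity in
Section~\ref{sec:complexity}. Section~\ref{sec:feedback} shows that feedback
leads to undecidability, and Section~\ref{sec:online} treats online executions.
Related work is discussed in Section~\ref{sec:related}, and open problems in
Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{DLP16}. The language has sorts for objects,
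actions and situations. $S_0$ is the initial situation, and $do(a,s)$ is the
result of performing $a$ in $s$. There are finitely many action types and a
finite set $\F$ of relational fluents, all of whose non-situation arguments are
objects. There is an infinite set $\N$ of object constants with unique names, so
the object domain $\Delta$ of every model is infinite. There are no other
functions or predicates on objects, apart from equality.

A \emph{basic action theory} $\D$ \cite{PR99,Reiter01} consists of:
\begin{itemize}
\item a finite first-order description $\D_0$ of the initial situation;
\item a precondition axiom $\Poss(A(\vec y),s)\equiv\pi_A(\vec y,s)$ for each
  action type $A$;
\item a successor state axiom $F(\vec x,do(a,s))\equiv\phi_F(\vec x,a,s)$ for
  each fluent $F$;
\item unique name axioms, domain closure for action types, and the foundational
  axioms for situations.
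\end{itemize}
The formulas $\pi_A$ and $\phi_F$ are first-order and uniform in $s$. The
\emph{size} $n$ of $\D$ is the total length of the first three items, and a
constant is \emph{mentioned} if it occurs in them. Thus $n$ bounds the number of
fluents, all arities, and the number of mentioned constants. A situation is
\emph{executable} if each action leading to it was possible when performed. We
write $\mathcal{R}[\varphi]$ for one-step regression, which replaces each atom
$F(\vec t,do(a,s))$ in $\varphi$ by $\phi_F(\vec t,a,s)$.

Given a model, a \emph{fact} is an expression $F(\vec d)$ with $\vec d$ in
$\Delta$, and the \emph{state} of a situation is the set of facts true in it.
For $\E\subseteq\F$, the \emph{$\E$-state} $s[\E]$ is the set of facts about
fluents of $\E$ that are true in $s$. We call $\D_0$ a \emph{database} if it
specifies the initial state completely by a finite list of ground atoms.

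A fluent is \emph{bounded by $b$} if it has at most $b$ tuples in every
executable situation of every model of $\D$.\footnote{In \cite{DLP16} the
inequality is strict. This only shifts $b$ by one.} A set of fluents, or the
theory itself, is bounded by $b$ if all its fluents are. \emph{Bounded} means
bounded by some $b$. The theory is \emph{initially bounded by $b$} if in every
model every fluent has at most $b$ tuples in $S_0$. We use two known results,
in which $\mymu$ is the first-order $\mu$-calculus of \cite{DLP16}.

\begin{theorem}[\cite{DLP16}, Sections 6, 7 and 9]\label{th:dlp}
\begin{enumerate}
\item Given a bounded theory $\D$ and a closed $\mymu$ formula $\Phi$, it is
  decidable whether $\D\models\Phi$. This also holds if the object domain is
  required to be $\N$.
\item Given $b$ and a theory $\D$ that is initially bounded by $b$, it is
  decidable whether $\D$ is bounded by $b$.
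\end{enumerate}
\end{theorem}

The second check takes time elementary in $n+b$. Indeed, up to renaming there
are elementarily many states with at most $b$ tuples per fluent, and
elementarily many actions on each. Selecting the initial ones and computing
successors only requires evaluating first-order formulas on finite sets of
facts over an infinite domain. The result of such an evaluation does not depend
on which infinite domain is used.

We also use \emph{genericity}. Once the action type is fixed, action terms can
be eliminated from $\pi_A$ and $\phi_F$ \cite[Section 6.1]{DLP16}. Hence
executability and the successor state are first-order definable from the current
state and the action parameters. They therefore commute with every permutation
of $\Delta$ that fixes the mentioned constants. In particular, suppose that an
object is not a parameter, not a mentioned constant, and not in the current
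state. Then it does not occur in the successor state, if that state is finite,
for otherwise infinitely many such objects would.

\section{Stratified Action Theories}\label{sec:strat}

For $\E\subseteq\F$, let $\nm{live}_\E(z,s)$ be the first-order formula saying
that $z$ is a mentioned constant or occurs in a fact of $s[\E]$. We split the
object arguments of a fluent into a \emph{key} $\vec x$ and \emph{attributes}
$\vec z$, written $F(\vec x;\vec z,s)$. Either part may be empty.

\begin{definition}\label{def:keyed}
Let $\E,\K\subseteq\F$ be disjoint. The set $\K$ is \emph{keyed over} $\E$ if the
successor state axiom of each $F\in\K$ has the form
\[
F(\vec x;\vec z,do(a,s))\equiv\psi_F(\vec x,\vec z,a,s)\land
\bigwedge_{z\in\vec z}\Big(\mathcal{R}[\nm{live}_\E(z,do(a,s))]\lor
\bigvee_{x\in\vec x}z=x\Big),
\]
where $\psi_F$ mentions only fluents of $\E\cup\K$, and the key of every
$\K$-atom in $\psi_F$ consists of constants and free occurrences of variables
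from $\vec x$.
\end{definition}

One may think of the facts with key $\vec x$ as a record. A record is updated by
an arbitrary first-order query over the action, the fluents of $\E$, the record
itself, and the records whose keys are built from $\vec x$ and constants.
Attributes may be quantified freely. The final conjunct, which we call the
\emph{guard}, says that an attribute value outside the key is dropped when it
ceases to be active in $\E$. Nothing restricts the objects that occur in keys.
If all arguments belong to the key, there is no guard.

\begin{definition}\label{def:strat}
A basic action theory is \emph{stratified} if its fluents are partitioned into a
\emph{base} $\F_0$ and \emph{strata} $\F_1,\ldots,\F_m$ such that:
\begin{enumerate}
\item the precondition axioms and the successor state axioms of $\F_0$ mention
  only fluents of $\F_0$;
\item each $\F_{i+1}$ is keyed over $\F_0\cup\cdots\cup\F_i$.
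\end{enumerate}
\end{definition}

The base may be empty, and its axioms are otherwise unrestricted. An important
special case is that of \emph{acyclic} successor state axioms. Here the fluents
can be listed so that each axiom has Reiter's form
\[
F(\vec x,do(a,s))\equiv\gamma^+_F(\vec x,a,s)\lor
\big(F(\vec x,s)\land\lnot\gamma^-_F(\vec x,a,s)\big),
\]
where $\gamma^+_F$ and $\gamma^-_F$ mention only earlier fluents. Each fluent is
then a stratum by itself, with all arguments in the key. The axioms are
\emph{context-free} \cite{LR97} if $\gamma^+_F$ and $\gamma^-_F$ mention no
fluents. The fading construction of \cite{DLP16}, applied to acyclic axioms,
also yields strata, each made of the auxiliary copies of one fluent.

\begin{example}\label{ex:sessions}
A server keeps track of sessions. From time to time it performs a
$\nm{sweep}$, and a session is lost unless it is confirmed before the following
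sweep. We use one stratum with key $x$:
\[\begin{array}{l}
\nm{Fresh}(x,do(a,s))\equiv a=\nm{open}(x)\lor
  (a=\nm{confirm}(x)\land\nm{Stale}(x,s))\\
\hspace{10em}{}\lor(a\neq\nm{sweep}\land\nm{Fresh}(x,s))\\[1ex]
\nm{Stale}(x,do(a,s))\equiv(a=\nm{sweep}\land\nm{Fresh}(x,s))\\
\hspace{10em}{}\lor(a\neq\nm{sweep}\land\nm{Stale}(x,s)).
\end{array}\]
Both fluents are initially empty. A propositional base allows at most one
$\nm{open}$ in each round between sweeps. If it also allows at most $k$
confirmations per round, the theory is bounded by $k+1$. With unlimited
confirmations it is unbounded, since round $i$ can confirm $i-1$ sessions and
open another. However, $\nm{Fresh}$ never has more tuples than the current round
has actions. So no periodic sequence of action types reveals the unboundedness,
whatever parameters are chosen.
\end{example}

\begin{example}\label{ex:baskets}
The base of a shop has a catalogue $\nm{Offer}$ of at most $k$ products and a
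current $\nm{Basket}$, which is a subset of the catalogue. The action
$\nm{save}(x)$ stores the basket under the name $x$ and discards saved baskets
with the same content. Let $\nm{Keep}(x,a,s)$ abbreviate
\[
\lnot\exists y.\,a=\nm{save}(y)\land
\big(y=x\lor\forall z.\,(\nm{In}(x;z,s)\equiv\nm{Basket}(z,s))\big).
\]
The following fluents, initially empty, form a stratum with key $x$ and
attribute $z$. (The guard is implied by the first conjunct for $\nm{In}$.)
\[\begin{array}{l}
\nm{Saved}(x,do(a,s))\equiv a=\nm{save}(x)\lor
 (\nm{Saved}(x,s)\land\nm{Keep}(x,a,s))\\[1ex]
\nm{In}(x;z,do(a,s))\equiv\mathcal{R}[\nm{Offer}(z,do(a,s))]\land{}\\
\qquad\big((a=\nm{save}(x)\land\nm{Basket}(z,s))\lor
 (\nm{In}(x;z,s)\land\nm{Keep}(x,a,s))\big).
\end{array}\]
If the catalogue is fixed, there are at most $2^k$ saved baskets. If products
can be replaced by new ones, saved baskets can become empty after being stored,
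and then accumulate without limit. Thus the boundedness of a stratum depends on
the behaviour of the base, and not only on which fluents depend on which.
\end{example}

\paragraph{Observation.}
Suppose that a theory would be stratified except that its preconditions have the
form $\pi_A\land\pi'_A$, where only $\pi_A$ is confined to the base. Deleting the
conjuncts $\pi'_A$ only adds executable situations, so any bound for the
resulting stratified theory holds for the original one. Our results therefore
decide whether a theory is bounded \emph{for all} choices of the $\pi'_A$.

\section{Deciding Boundedness}\label{sec:main}

Write $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. Throughout,
$g(x)=\exp_4(P(x))$, where $P$ is a fixed polynomial with $P(x)\geq x$ that is
determined by the estimates in Section~\ref{sec:cutoff}. We can now state the
main theorem.

\begin{theorem}\label{th:main}
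Let $\D$ be a stratified theory of size $n$ with $m$ strata. Suppose that $\D$ is
initially bounded by $b$ and that its base is bounded by $b$. Let $b_0=b$ and
$b_{i+1}=g(n+b_i)$. Then $\D$ is bounded if and only if it is bounded by $b_m$.
Hence, given $\D$, its stratification and such a $b$, one can decide whether $\D$
is bounded and, if so, compute its least bound.
\end{theorem}

The initial description may be incomplete. The hypothesis on the base can be
checked by Theorem~\ref{th:dlp}, after making all other fluents static. If $\D_0$
is a database and the base is propositional, both hypotheses hold with $b=n$.
The theorem will follow by induction from a statement about one stratum.

\begin{theorem}\label{th:gap}
Let $\D$ be a theory of size $n$ that is initially bounded by $b$. Let
$\E\subseteq\F$ be bounded by $b$, and suppose that the precondition axioms and
the successor state axioms of $\E$ mention only fluents of $\E$. If $\K$ is keyed
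over $\E$, then every bounded fluent of $\K$ is bounded by $g(n+b)$.
\end{theorem}

The proof has four steps. We first show that the facts under a key evolve
autonomously, and that it suffices to count keys that are disjoint outside a
common core (Section~\ref{sec:petals}). Next, we describe all histories by
histories over a fixed finite set of objects, and describe each key by the way it
moves through that set (Section~\ref{sec:traces}). We then identify the largest
number of such keys with a maximum flow (Section~\ref{sec:flows}). Finally, we
bound this flow (Section~\ref{sec:cutoff}).

Fix $\D,\E,\K,b$ as in Theorem~\ref{th:gap}, a fluent $F\in\K$, and a model of
$\D$ with object domain $\Delta$. Let $C$ consist of the denotations of the
mentioned constants and the objects occurring in the initial state. For a set
$J$ of $\E$-facts, let $\adom(J)$ consist of $C$ and the objects occurring in
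$J$. For executable $s$ we have
\[
|\adom(s[\E])|\leq\alpha,\qquad\mbox{where }\alpha=n+2n^2b.
\]
A \emph{history} is a finite sequence of actions that is executable from $S_0$.
Whether an action is possible, and the $\E$-state that it produces, depend only
on the current $\E$-state.

\subsection{Views and Petals}\label{sec:petals}

For a finite set $X\subseteq\Delta$, let $\view(X,s)$ be the set of $\K$-facts
true in $s$ whose key lies within $X\cup C$.

\begin{lemma}\label{lem:view}
\begin{enumerate}
\item Every object occurring in $\view(X,s)$ belongs to $X\cup\adom(s[\E])$.
\item There is a function $\nm{Next}$, commuting with all permutations of
  $\Delta$ that fix $C$ pointwise, such that
  $\view(X,do(a,s))=\nm{Next}(X,\view(X,s),s[\E],a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim holds in $S_0$ by the definition of $C$, and in other situations
by the guard. For the second, let $\nm{Next}(X,V,J,a)$ be the set of $\K$-facts
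with key within $X\cup C$ whose successor state axiom has a true right-hand side,
for the action $a$, in the interpretation with domain $\Delta$ and facts
$J\cup V$. When such a right-hand side is evaluated, every $\K$-atom has its key
within $X\cup C$, whatever values the quantified variables take. So each atom
has the same truth value in $s[\E]\cup\view(X,s)$ as in $s$. Commutation with
permutations is genericity. \qed
\end{proof}

Let $Y\subseteq\Delta\setminus C$ be finite and let $d\geq1$. A
\emph{$(Y,d)$-petal} is a tuple $\vec p=(p_1,\ldots,p_d)$ of distinct objects
outside $C\cup Y$. We also write $\vec p$ for the set of its components. The
petal is \emph{stored} in $s$ if $\view(Y\cup\vec p,s)$ contains an $F$-fact
whose key contains $p_1$. Let $f(Y,d)$ be the supremum, over all executable $s$,
of the number of pairwise disjoint $(Y,d)$-petals stored in $s$.

We use the sunflower lemma of Erd\H{o}s and Rado \cite{ER60}: among more than
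$k!\,r^k$ distinct sets of size $k\geq1$, there are $r+1$ whose pairwise
intersections are all equal.

\begin{lemma}\label{lem:sunflower}
\begin{enumerate}
\item If $F$ is bounded, then $f(Y,d)$ is finite for all $Y$ and $d$.
\item Let $r\geq1$. If $f(Y,d)\leq r$ whenever $|Y|\leq n$ and $d\leq n$, then
  $F$ has at most $(n+1)!\,r^n(\alpha+n)^n$ tuples in every executable situation
  of the model.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vec p$ and $\vec p\,'$ be disjoint stored petals. The key of a fact that
witnesses $\vec p$ contains $p_1$, while the key of a fact that witnesses
$\vec p\,'$ lies within $C\cup Y\cup\vec p\,'$, which does not contain $p_1$. So
disjoint petals have distinct witnesses, which proves the first claim.

For the second, suppose that $F$ has more tuples than stated in some executable
$s$. With each $F$-fact associate the set $X$ of objects of its key that lie
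outside $C$. By Lemma~\ref{lem:view}, at most $(\alpha+n)^n$ facts have the same
$X$. Hence there are more than $(n+1)!\,r^n$ such sets, and more than $n!\,r^n$ of
them have the same size $k\leq n$. There is more than one, so $k\geq1$. By the
sunflower lemma, $r+1$ of them have a common pairwise intersection $Y$. They are
distinct, so $d=k-|Y|\geq1$. Listing each $X\setminus Y$ in any order gives $r+1$
pairwise disjoint $(Y,d)$-petals stored in $s$, a contradiction. \qed
\end{proof}

From now on we fix $Y$ and $d$ with $|Y|\leq n$ and $1\leq d\leq n$, and put
$C'=C\cup Y$. It remains to bound $f(Y,d)$, assuming that it is finite.

\subsection{Traces and Liftings}\label{sec:traces}

Fix a set $O$ of $\alpha+n$ objects outside $C'$, called \emph{slots}. A
\emph{trace} is a history $a_1\cdots a_T$ whose parameters all lie in $O\cup C'$.
Let $J_t$ be its $\E$-state after $t$ actions. Since these states are finite,
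genericity implies that their objects lie in $O\cup C'$. Let $B_t$ be the set of
slots occurring in $J_t$. Then $B_0=\emptyset$ and $|B_t|\leq\alpha$.

A \emph{lifting} of the trace is a sequence $\eta_1,\ldots,\eta_T$ of injections
from $O$ to $\Delta\setminus C'$ such that $\eta_t$ and $\eta_{t-1}$ agree on
$B_{t-1}$, for $t\geq2$. So a slot keeps its occupant while it occurs in the
$\E$-state, and is otherwise free to change it. We let $\eta_t$ be the identity
on $C'$ and apply it to facts and actions. It extends to a permutation of
$\Delta$, so genericity applies.

\begin{lemma}\label{lem:lift}
For every trace and lifting, $\eta_1(a_1)\cdots\eta_T(a_T)$ is a history, whose
$\E$-state after $t\geq1$ actions is $\eta_t(J_t)$. Every history arises in this
way.
\end{lemma}
\begin{proof}
By induction, the $\E$-state before step $t$ is $\eta_t(J_{t-1})$. For $t=1$ this
holds because $\eta_1$ fixes $J_0$, and for $t\geq2$ because $\eta_t$ and
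$\eta_{t-1}$ agree on $B_{t-1}$. By genericity, $\eta_t(a_t)$ is possible there
and leads to $\eta_t(J_t)$.

Conversely, let $a'_1\cdots a'_T$ be a history, and suppose that the trace and
the lifting have been defined for its first $t-1$ actions. Since
$|B_{t-1}|\leq\alpha$, there is an injection $\eta_t$ that agrees with
$\eta_{t-1}$ on $B_{t-1}$ and whose image contains the parameters of $a'_t$
outside $C'$. The action $a_t=\eta_t^{-1}(a'_t)$ is possible in $J_{t-1}$, again
by genericity. \qed
\end{proof}

A \emph{placement} is a partial injection $\sigma$ from $\{1,\ldots,d\}$ to $O$.
For $B\subseteq O$, let $\sigma\rst B$ be its restriction to the indices that it
maps into $B$. An \emph{itinerary} for a trace is a sequence of placements
$\sigma_1,\ldots,\sigma_T$ such that
\begin{equation}\label{eq:itin}
\sigma_t\rst B_{t-1}=\sigma_{t-1}\rst B_{t-1}\qquad\mbox{for }2\leq t\leq T.
\end{equation}
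Under a lifting, each petal $\vec p$ has an itinerary, given by $\sigma_t(j)=u$
if and only if $\eta_t(u)=p_j$. A list of itineraries is \emph{compatible} if,
at each step, their placements have pairwise disjoint ranges. The next lemma
says that this is the only constraint linking different petals.

\begin{lemma}\label{lem:itin}
Under any lifting, pairwise disjoint petals have compatible itineraries.
Conversely, every finite compatible list of itineraries for a trace is the list
of itineraries of some pairwise disjoint petals under some lifting of that trace.
\end{lemma}
\begin{proof}
The first claim holds because a slot has one occupant at each step. For the
converse, let $(\sigma^i_t)_t$, for $1\leq i\leq r$, be compatible, and choose
any pairwise disjoint petals $\vec p^{\,1},\ldots,\vec p^{\,r}$. Call a slot $u$
\emph{claimed} at step $t$ if $u=\sigma^i_t(j)$ for some $i$ and $j$, which are
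then unique. We define $\eta_t$ by induction, so that unclaimed slots never hold
an object of these petals.
\begin{itemize}
\item If $u=\sigma^i_t(j)$, let $\eta_t(u)=p^i_j$. If also $u\in B_{t-1}$, then
  $u=\sigma^i_{t-1}(j)$ by (\ref{eq:itin}), so this agrees with $\eta_{t-1}$.
\item If $u\in B_{t-1}$ is unclaimed, let $\eta_t(u)=\eta_{t-1}(u)$. By
  (\ref{eq:itin}), $u$ was unclaimed at step $t-1$, so this object is in none of
  the petals.
\item Give the remaining slots distinct objects that lie outside $C'$ and the
  petals and have not been used before.
\end{itemize}
Each $\eta_t$ is injective, and the itinerary of $\vec p^{\,i}$ under this
lifting is $(\sigma^i_t)_t$. \qed
\end{proof}

We now show that the itinerary of a petal determines its view. Introduce new
symbols $*_1,\ldots,*_d$, and let $\Gamma=\{*_1,\ldots,*_d\}\cup O\cup C'$.
Consider a trace, a lifting and a petal $\vec p$, and let $s_t$ be the situation
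after $t$ lifted actions. The \emph{encoded view} $U_t$ is obtained from
$\view(Y\cup\vec p,s_t)$ by replacing each $p_j$ with $*_j$, and each other
object $o\notin C'$ with the slot $\eta_t^{-1}(o)$. By Lemmas~\ref{lem:view}
and~\ref{lem:lift}, this slot exists and belongs to $B_t$. So $U_t$ is a set of
$\K$-facts over $\Gamma$. Note that $U_0=S_0[\K]$ for every petal, since all
objects of the initial state are in $C$.

\begin{lemma}\label{lem:delta}
There is a function $\delta$ such that
$U_t=\delta(U_{t-1},\sigma_t,J_{t-1},a_t)$ for every trace, lifting and petal,
and every $t\geq1$.
\end{lemma}
\begin{proof}
Define $\theta:\Gamma\to\Delta$ by $\theta(*_j)=p_j$ and by $\theta(u)=\eta_t(u)$
for $u\in O\cup C'$. The slots occurring in $U_{t-1}$ and $J_{t-1}$ belong to
$B_{t-1}$, where $\eta_t$ and $\eta_{t-1}$ agree. By Lemma~\ref{lem:view}, the
view in $s_t$ is therefore
\[
\nm{Next}\big(\theta(Y\cup\{*_1,\ldots,*_d\}),\,\theta(U_{t-1}),\,
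\theta(J_{t-1}),\,\theta(a_t)\big).
\]
We get $U_t$ by replacing each of its objects with a $\theta$-preimage,
preferring a star when there is a choice. Two distinct symbols have the same
image under $\theta$ exactly when they are $*_j$ and $\sigma_t(j)$ for some $j$.

Now take two steps, possibly from different traces, liftings and petals, with
the same quadruple $(U_{t-1},\sigma_t,J_{t-1},a_t)$. Their maps $\theta$ and
$\theta'$ identify the same pairs of symbols, so $\theta'=h\circ\theta$ for a
permutation $h$ of $\Delta$ that fixes $C'$ pointwise. As $\nm{Next}$ commutes
with $h$, the two new views correspond under $h$ and have the same encoding.
This defines $\delta$ on the quadruples that occur. On the others we let it be
empty. \qed
\end{proof}

\subsection{From Petals to Flows}\label{sec:flows}

Let $Q$ be a finite set, with a source $q_0\in Q$ and targets $Q_f\subseteq Q$.
A \emph{layer} is a finite set of edges from one copy of $Q$ to another.
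Parallel edges are allowed, and each edge has capacity $1$ or $\infty$. Suppose
that each letter of a finite alphabet is assigned a layer. A word $w$ of length
$T$ then defines a network on $Q\times\{0,\ldots,T\}$, by putting its layers in
sequence. Let $\flow(w)$ be the supremum of the numbers $r$ for which there is a
list of $r$ paths from $(q_0,0)$ to $Q_f\times\{T\}$, no two of which share an
edge of capacity $1$.

We instantiate this as follows. The set $Q$ consists of the pairs $(\tau,U)$,
where $\tau$ is a placement and $U$ is a set of $\K$-facts over $\Gamma$. The
source is $(\emptyset,S_0[\K])$. A pair is a target if $U$ contains an $F$-fact
whose key contains $*_1$. A letter is a tuple $(J,a,J',\Pi)$, where:
\begin{itemize}
\item $J$ and $J'$ are sets of $\E$-facts over $O\cup C'$, and $a$ is an action
  with parameters in $O\cup C'$;
\item $\Pi$ is a set of pairs $(q,\sigma)$, with $q\in Q$ and $\sigma$ a nonempty
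  placement, such that the placements of distinct pairs have disjoint ranges.
\end{itemize}
Let $B$ and $B'$ be the sets of slots occurring in $J$ and $J'$. For each
$q=(\tau,U)$ and each placement $\sigma$ with $\sigma\rst B=\tau$, consider the
edge
\[
(\tau,U)\ \stackrel{\sigma}{\longrightarrow}\
\big(\sigma\rst B',\ \delta(U,\sigma,J,a)\big).
\]
The layer of the letter contains this edge with capacity $\infty$ if $\sigma$ is
empty, and with capacity $1$ if $(q,\sigma)\in\Pi$. It has no other edges. Thus
it has at most $|O|$ edges of capacity $1$.

Let $R$ be the set of words
$(J_0,a_1,J_1,\Pi_1)\cdots(J_{T-1},a_T,J_T,\Pi_T)$ such that $a_1\cdots a_T$ is a
trace with $\E$-states $J_0,\ldots,J_T$. It is accepted by a finite automaton
whose states are the sets of $\E$-facts over $O\cup C'$.

\begin{lemma}\label{lem:flow}
$f(Y,d)=\sup_{w\in R}\flow(w)$.
\end{lemma}
\begin{proof}
Suppose that $r$ pairwise disjoint petals are stored at the end of a history. By
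Lemma~\ref{lem:lift}, the history is a lifting of a trace. For each petal put
$q_t=(\sigma_t\rst B_t,U_t)$ for $t\geq1$, and let $q_0$ be the source. Let
$\Pi_t$ collect the pairs $(q_{t-1},\sigma_t)$ of those petals for which
$\sigma_t$ is nonempty. The itineraries are compatible, so this defines a word
$w\in R$, and different petals contribute different pairs. By (\ref{eq:itin}) and
Lemma~\ref{lem:delta}, each petal gives a path $q_0,\ldots,q_T$ in the network of
$w$. The path ends in a target because the petal is stored. No edge of capacity
$1$ is shared, so $\flow(w)\geq r$.

Conversely, take $r$ such paths in the network of some $w\in R$. The labels along
each path satisfy (\ref{eq:itin}), since both sides equal the first component of
the vertex reached after $t-1$ steps. So they form an itinerary for the trace of
$w$. At step $t$, the paths with nonempty labels use distinct members of $\Pi_t$,
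so the $r$ itineraries are compatible. By Lemma~\ref{lem:itin}, they belong to
pairwise disjoint petals under some lifting, which yields a history by
Lemma~\ref{lem:lift}. By Lemma~\ref{lem:delta} and induction on $t$, the second
components along each path are the encoded views of its petal. The paths end in
targets, so all $r$ petals are stored at the end of this history. \qed
\end{proof}

\subsection{The Cutoff}\label{sec:cutoff}

A \emph{distance automaton} is a nondeterministic finite automaton whose
transitions have weight $0$ or $1$. The \emph{distance} of an accepted word is
the least total weight of an accepting run. We need Hashiguchi's limitedness
theorem \cite{Hashiguchi82}, in the quantitative form due to Leung and
Podolskiy.

\begin{theorem}[\cite{LP04}]\label{th:limited}
If the distances of the words accepted by a distance automaton with $M$ states
are bounded, then they are at most $2^{3M^3+M\log_2M+M-1}\leq2^{5M^3}$.
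\end{theorem}

The following argument, which reads cuts as runs of a distance automaton, is
that of \cite[Section 5]{CFO21}. We include it to account for the regular set
$R$ and to obtain an explicit bound.

\begin{lemma}\label{lem:cut}
Suppose that every layer has at most $c$ edges of capacity $1$, and that $R$ is
accepted by a finite automaton with $N$ states. Let $M=N\cdot2^{|Q|}$. If
$\sup_{w\in R}\flow(w)$ is finite, then it is at most $c\cdot2^{5M^3}$.
\end{lemma}
\begin{proof}
A \emph{cut} for a word of length $T$ is a sequence $Z_0,\ldots,Z_T$ of subsets
of $Q$ with $q_0\in Z_0$ and $Z_T\cap Q_f=\emptyset$. Its cost is the total
capacity of the edges that go, in layer $t$, from $Z_{t-1}$ to $Q\setminus Z_t$,
summed over $t$. For $w\in R$ the flow is finite, so by the integral max-flow
min-cut theorem it equals the least cost of a cut.

Build a distance automaton that runs the automaton for $R$ and guesses a cut.
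It may move from $Z$ to $Z'$ on a letter if no edge of capacity $\infty$ in that
layer goes from $Z$ to $Q\setminus Z'$. The move has weight $1$ if some edge of
capacity $1$ does so, and weight $0$ otherwise. This automaton has $M$ states
and accepts exactly $R$. If $w\in R$ has distance $\ell$, then
$\ell\leq\flow(w)\leq c\,\ell$. So the distances are bounded, and
Theorem~\ref{th:limited} applies. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:gap}]
Suppose that $F$ is bounded. By Lemma~\ref{lem:sunflower}, each $f(Y,d)$ is
finite. We have $|\Gamma|\leq2\alpha+3n$, so there are at most
$e=n(2\alpha+3n)^n$ facts over $\Gamma$. Hence $N\leq2^e$ and
$|Q|\leq(\alpha+n+1)^n2^e$. The number $e$ is singly exponential in a polynomial
of $n+b$. So $N$ and $|Q|$ are at most doubly exponential, and $M$ is at most
triply exponential. By Lemmas~\ref{lem:flow} and~\ref{lem:cut}, with
$c=\alpha+n$, the numbers $f(Y,d)$ with $|Y|,d\leq n$ have a common bound $r$
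that is fourfold exponential. The same is true of the bound
$(n+1)!\,r^n(\alpha+n)^n$ given by Lemma~\ref{lem:sunflower}. It depends only on
$n$ and $b$, and not on the model. We choose $P$ so that it is at most
$g(n+b)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Suppose that $\D$ is bounded. We show by induction that
$\F_0\cup\cdots\cup\F_i$ is bounded by $b_i$. For $i=0$ this is a hypothesis. For
the step, apply Theorem~\ref{th:gap} with $\E=\F_0\cup\cdots\cup\F_i$,
$\K=\F_{i+1}$ and the bound $b_i$, noting that $b\leq b_i\leq b_{i+1}$. So $\D$ is
bounded by $b_m$. The converse is trivial. Theorem~\ref{th:dlp} decides whether
$\D$ is bounded by $b_m$. If it is, each smaller bound is an invariant
expressible in $\mymu$, so the same theorem finds the least one. \qed
\end{proof}

\begin{corollary}
There is an algorithm that, given $\D$ and $b$ as in Theorem~\ref{th:main} and a
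closed $\mymu$ formula $\Phi$, always terminates. It either reports, correctly,
that $\D$ is unbounded, or decides whether $\D\models\Phi$.
\end{corollary}

\section{Computational Complexity}\label{sec:complexity}

Each stratum adds exponentials to the cutoff. We now show that a tower is
unavoidable. Let $\tower(k)=\exp_k(1)$. The class \textsc{Tower} consists of the
problems solvable in time $\tower(h(n))$ for some elementary function $h$, and
completeness refers to elementary reductions \cite{Schmitz16}.

\begin{theorem}\label{th:tower}
Deciding boundedness, for inputs as in Theorem~\ref{th:main}, is
\textsc{Tower}-complete. Hardness holds for theories with acyclic successor state
axioms, fluents with at most two object arguments, an initial database, and
actions that are always possible. There are such theories, of size polynomial in
$k$, that are bounded but not bounded by $\tower(k)$.
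\end{theorem}
\begin{proof}
The number $b_m$ is at most a tower whose height is linear in the size of the
input, and the final check is elementary in $n+b_m$. This gives membership.

For the lower bounds, we use the objects stored at one level as the bits of a
counter, whose increments admit objects to the next level. Let $k\geq1$. There
are fluents $E_i(x)$, $\nm{Lt}_i(x,y)$ and $\nm{New}_i(x)$ for $0\leq i\leq k$,
and fluents $\nm{Old}_i(x)$ and $\nm{Bad}_i$ for $0\leq i<k$. The fluents
$E_0=\{c_0,c_1\}$ and $\nm{Lt}_0=\{(c_0,c_1)\}$ never change. All others are
initially empty or false. We use the abbreviations
\[\begin{array}{rcl}
\nm{Step}_i(a)&\doteq&\exists y.\,a=\nm{next}_i(y),\\
\nm{Up}_i(s)&\doteq&\exists x.\,\nm{New}_i(x,s)\land\lnot\nm{Old}_i(x,s)\land{}\\
&&\quad\forall y.\,\nm{Lt}_i(x,y,s)\supset
  (\nm{New}_i(y,s)\equiv\nm{Old}_i(y,s)),\\
\nm{Add}_i(x,a,s)&\doteq&a=\nm{next}_i(x)\land\lnot\nm{Bad}_i(s)\land\nm{Up}_i(s),
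\end{array}\]
and the successor state axioms
\[\begin{array}{rcl}
\nm{New}_i(x,do(a,s))&\equiv&(a=\nm{set}_i(x)\land E_i(x,s))\lor{}\\
&&(\nm{New}_i(x,s)\land a\neq\nm{unset}_i(x)),\\
\nm{Old}_i(x,do(a,s))&\equiv&(\nm{Step}_i(a)\land\nm{New}_i(x,s))\lor{}\\
&&(\nm{Old}_i(x,s)\land\lnot\nm{Step}_i(a)),\\
\nm{Bad}_i(do(a,s))&\equiv&(\nm{Step}_i(a)\land\lnot\nm{Up}_i(s))\lor\nm{Bad}_i(s),\\
E_{i+1}(x,do(a,s))&\equiv&\nm{Add}_i(x,a,s)\lor E_{i+1}(x,s),\\
\nm{Lt}_{i+1}(x,y,do(a,s))&\equiv&(\nm{Add}_i(y,a,s)\land E_{i+1}(x,s)\land
  \lnot E_{i+1}(y,s))\lor{}\\
&&\nm{Lt}_{i+1}(x,y,s).
\end{array}\]
These are acyclic for the order
$E_0,\nm{Lt}_0,\nm{New}_0,\nm{Old}_0,\nm{Bad}_0,E_1,\nm{Lt}_1,\ldots$

The set $E_i$ only grows, and $\nm{Lt}_i$ orders it by time of entry. Give its
$j$-th element the weight $2^{j-1}$, which never changes. The subsets
$\nm{New}_i$ and $\nm{Old}_i$ of $E_i$ then denote numbers, and $\nm{Up}_i$ says
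that the first is larger. Each $\nm{next}_i$ action either strictly increases
$\nm{Old}_i$ or makes $\nm{Bad}_i$ true forever. Only an increase made while
$\nm{Bad}_i$ is false can add an object to $E_{i+1}$. By induction,
$|E_i|\leq t_i$, where $t_0=2$ and $t_{i+1}=2^{t_i}-1$. So the theory is bounded.
The values $t_i$ are attained by filling the levels in order, counting in steps
of one and using a new object each time. Since $t_{i+1}-1\geq2^{t_i-1}$, we have
$t_k>\tower(k)$. This proves the last claim.

By stopping early at the last level and then setting bits, we can make
$(E_k,\nm{Lt}_k,\nm{New}_k)$ represent any binary word of length at most $t_k$.
Satisfiability of first-order sentences over finite binary words, with the order
on positions, is \textsc{Tower}-hard. Indeed, it expresses inequivalence of
star-free expressions \cite{Stockmeyer74,Schmitz16}. Given such a sentence
$\varphi$, the usual translation into automata provides a $k$, linear in
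$|\varphi|$, such that $\varphi$ has a model of length at most $\tower(k)$ if it
has one at all. Let $\varphi'(s)$ say that $(E_k,\nm{Lt}_k,\nm{New}_k)$ satisfies
$\varphi$ in $s$. Add a new action type $\nm{put}$ and a last fluent, initially
empty:
\[
G(x,do(a,s))\equiv(a=\nm{put}(x)\land\varphi'(s))\lor G(x,s).
\]
Since $\nm{put}$ changes no other fluent, the resulting theory is unbounded if
and only if $\varphi$ is satisfiable. \textsc{Tower} is closed under complement,
so hardness follows. \qed
\end{proof}

\section{Theories with Feedback}\label{sec:feedback}

In a stratified theory, a stratum influences neither the preconditions nor the
earlier strata. Neither restriction can simply be removed. The reduction below
is a standard one (cf.\ \cite{BCDM14,AAAMR16}). We give it because it shows how
little feedback is needed, and because the next section adapts it.

A \emph{two-counter machine} has finitely many transitions $(q,\nm{op},q')$,
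where $\nm{op}$ increments a counter $j\in\{1,2\}$, decrements it if it is
positive, or tests that it is zero. We assume that at most one transition is
enabled in each configuration, and that both counters start at zero.
Reachability of a given control state is undecidable \cite{Minsky67}. So is
boundedness of the counters: an unbounded machine does not halt, and a bounded
one can be simulated until it halts or repeats a configuration.

\begin{theorem}\label{th:feedback}
Boundedness is undecidable for theories with an initial database, propositional
fluents and two unary fluents, in each of the following cases:
\begin{enumerate}
\item the successor state axioms are context-free, and preconditions may mention
  every fluent;
\item all actions are always possible, and the successor state axioms are acyclic
  except that one propositional fluent may occur in all of them.
\end{enumerate}
\end{theorem}
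\begin{proof}
For each transition $\rho$ of a machine take an action type $\rho(y)$. For each
control state $q$ take a propositional fluent $\nm{At}_q$. It holds initially if
$q$ is the initial state, and holds after an action if $q$ is the target of its
transition. Let $\nm{Inc}_j(x,a)$ and $\nm{Dec}_j(x,a)$ say that $a=\rho(x)$ for
some $\rho$ that increments, respectively decrements, counter $j$. The unary
fluents are initially empty and obey
\begin{equation}\label{eq:counter}
M_j(x,do(a,s))\equiv\nm{Inc}_j(x,a)\lor
\big(M_j(x,s)\land\lnot\nm{Dec}_j(x,a)\big).
\end{equation}
If $\rho$ has source $q$, the precondition of $\rho(y)$ is
$\nm{At}_q(s)\land\chi$. Here $\chi$ is $\lnot M_j(y,s)$ for an increment,
$M_j(y,s)$ for a decrement, and $\lnot\exists x.M_j(x,s)$ for a zero test. The
histories follow the run of the machine, with $|M_j|$ equal to counter $j$. This
proves the first case.

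For the second, make all actions possible. Add a propositional fluent
$\nm{Bad}$ that becomes true forever when an action violates its former
precondition, and conjoin $\lnot\nm{Bad}(s)$ to the first disjunct of
(\ref{eq:counter}). A history follows the machine up to the first violation. The
violating action adds at most one tuple, and later actions add none. So again
the theory is bounded if and only if the counters are. \qed
\end{proof}

\section{Online Executions}\label{sec:online}

The counters in Theorem~\ref{th:feedback} are unbounded fluents. We now show
that an agent with incomplete information can hold the same counters in its
knowledge, while all fluents remain bounded.

A \emph{ground action} has constants of $\N$ as parameters. A sequence $w$ of
ground actions is \emph{online executable} if $\D$ entails that $do(w,S_0)$ is
executable. These sequences form a tree. For a closed situation-suppressed
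formula $\varphi$ over the mentioned constants, the atom $\nm{holds}(\varphi)$ is
true at $w$ if $\D\models\varphi[do(w,S_0)]$. \emph{Online verification}
\cite{DLPV16} asks whether a given formula of the propositional $\mu$-calculus
over such atoms is true at the root of the tree.

Fix an initial description $\D_0$ that, under unique names, is satisfiable and
entails a bound on all its fluents. Let $C_0$ be the set of its constants. We
call $\D_0$ \emph{closed} if it entails that every object occurring in a fluent
equals a constant of $C_0$. If $\D_0$ is closed, only finitely many ground fluent
atoms are consistent with it. Otherwise some model has a fact containing an
object not denoted by $C_0$. The constants outside $C_0$ can be reinterpreted
freely, subject to unique names, so any one of them can be made to denote that
object, and infinitely many ground atoms are consistent with $\D_0$. Closedness
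therefore says that the agent initially considers only boundedly many atoms
possible, which is the \emph{e-boundedness} of \cite{DLP13} at $S_0$.

A theory \emph{starts from} $\D_0$ if its initial description consists of $\D_0$
and a database for any additional fluents.

\begin{theorem}\label{th:online}
Let $\D_0$ be a satisfiable initial description that entails a bound on its
fluents. Online verification is decidable for the bounded theories starting from
$\D_0$ if and only if $\D_0$ is closed. If $\D_0$ is not closed, it is already
undecidable whether some online executable sequence makes a given propositional
fluent hold.
\end{theorem}
\begin{proof}
Suppose that $\D_0$ is closed, and let $\D$ be a bounded theory starting from it.
Its possible initial states are finitely many databases $I_1,\ldots,I_k$ over the
mentioned constants, and these can be listed effectively. Let $\D^\times$ have
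$k$ copies of every fluent. The $i$-th copies start from $I_i$ and obey their own
copy of the successor state axioms. The precondition of an action is the
conjunction of the $k$ copies of its precondition in $\D$. A history of
$\D^\times$ is executable from every $I_i$, so $\D^\times$ is bounded.

First-order truth over a finite set of facts does not depend on the choice of
infinite domain. So the effect of a ground sequence in a model of $\D$ depends
only on the initial state $I_i$ of that model. Consequently, over the domain
$\N$, the histories of $\D^\times$ are exactly the online executable sequences of
$\D$, and $\nm{holds}(\varphi)$ amounts to the conjunction of the $k$ copies of
$\varphi$. Theorem~\ref{th:dlp} gives decidability.

Now suppose that $\D_0$ is not closed. Given a two-counter machine, we build a
theory $\D$ in which the fluents of $\D_0$ never change. Let $\nm{Sec}(x,s)$ say
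that $x$ occurs in one of them and differs from all constants of $C_0$. Add the
actions and fluents from the first case of Theorem~\ref{th:feedback}, but replace
(\ref{eq:counter}) by
\[
M_j(x,do(a,s))\equiv\big(\nm{Inc}_j(x,a)\land\nm{Sec}(x,s)\big)\lor
\big(M_j(x,s)\land\lnot\nm{Dec}_j(x,a)\big).
\]
If $\rho$ has source $q$, let the precondition of $\rho(y)$ be
$\nm{At}_q(s)\land\bigwedge_{c\in C_0}y\neq c\land\chi$, where
\[
\chi=\left\{\begin{array}{ll}
\lnot M_j(y,s)&\mbox{for an increment,}\\
\nm{Sec}(y,s)\supset M_j(y,s)\quad&\mbox{for a decrement,}\\
\lnot\exists x.\,M_j(x,s)&\mbox{for a zero test.}
\end{array}\right.
\]
Every object in $M_j$ occurs in the initial state, so $\D$ is bounded.

Let $w$ be a ground sequence with parameters outside $C_0$. Let $X_j(w)$ be the
set of constants that were used in an increment of counter $j$ and have not been
used in a decrement of it since. By unique names, in every model the extension
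of $M_j$ after $w$ consists of the denotations of those members of $X_j(w)$ that
satisfy $\nm{Sec}$. As noted above, each constant $c\notin C_0$ satisfies
$\nm{Sec}$ in some model of $\D_0$, and that model extends to a model of $\D$
\cite{PR99}. Hence, for $c\notin C_0$ and $s=do(w,S_0)$:
\[\begin{array}{lcl}
\D\models\lnot M_j(c,s)&\mbox{ iff }&c\notin X_j(w),\\
\D\models\nm{Sec}(c,s)\supset M_j(c,s)&\mbox{ iff }&c\in X_j(w),\\
\D\models\lnot\exists x.\,M_j(x,s)&\mbox{ iff }&X_j(w)=\emptyset.
\end{array}\]
The fluents $\nm{At}_q$ have the same values in all models, and a constant
outside $C_0\cup X_j(w)$ is always available. So the online executable sequences
follow exactly the run of the machine, with $|X_j(w)|$ equal to counter $j$. One
of them satisfies $\nm{holds}(\nm{At}_q)$ if and only if the machine reaches $q$.
This is expressed by $\mu Z.\,\nm{holds}(\nm{At}_q)\lor\langle-\rangle Z$, and it
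is undecidable. \qed
\end{proof}

The proof is unchanged if the constants are standard names, i.e., if every
object is denoted by one of them.

\begin{example}
Let $\D_0$ say that exactly one object satisfies a unary fluent $\nm{Secret}$.
In the theory constructed above, every fluent then has at most one tuple, and no
ground atom of a unary fluent is ever entailed. Yet it is undecidable whether
there is a ground plan that provably reaches $\nm{At}_q$. By contrast,
$\D\models\mu Z.\,\nm{At}_q\lor\langle-\rangle Z$ is decidable by
Theorem~\ref{th:dlp}. There, each model may use its own action sequence.
\end{example}

Decidability of verification over online executions is stated in \cite{DLPV16}
for bounded action theories in general, and a setting with sensing and
linear-time properties is treated in \cite{DLPV14}. Theorem~\ref{th:online} shows
that, when belief and online executability are defined by entailment as above,
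boundedness is not enough. The reduction needs no sensing, and unreachability is
a linear-time property as well. The obstacle to a finite abstraction is visible
in the proof. Each possible state is small, but a sentence describing what the
agent knows after $w$ must mention every constant in $X_1(w)\cup X_2(w)$. So
there can be infinitely many states of knowledge, even up to renaming.

\section{Related Work}\label{sec:related}

The closest work is \cite{DLP16}, which introduces the blocking, effect
boundedness and fading patterns, and shows how to check a given bound. Our
algorithm calls that check, and the new ingredient is the cutoff at which to
call it. Our traces reuse objects in the manner of the finite abstraction in
that paper. Its verification result is extended in \cite{CDMP18} to unrestricted
quantification across situations, so that logic too is available once a bound
has been found.

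For data-centric dynamic systems, \cite{BCDDM13} proves that state-boundedness
is undecidable and gives sufficient conditions based on dependency graphs. The
problem is studied further in \cite{BCDM14}, through connections with variants
of Petri nets. Our test is exact on its class, and it takes the behaviour of the
base into account, as Example~\ref{ex:baskets} requires. It does not subsume
those conditions, which allow recursive joins that we exclude. Although a stratum
can be erased in one step, the undecidability of boundedness for reset nets
\cite{DFS98} does not carry over. A transition of a net can require a token to be
present, whereas an action of a stratified theory cannot require a fact of a
stratum.

Other approaches obtain decidability without bounding the state. Zarrie{\ss} and
Cla{\ss}en \cite{ZC16} use acyclic dependencies among fluents, together with a
two-variable base logic, to verify Golog programs. Abdulla et al.\
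\cite{AAAMR16} verify linear-time properties of those runs that modify only
recent objects. Neither is concerned with deciding whether the state stays
bounded.

The question whether layered networks admit arbitrarily large flows is the
\emph{sequential flow problem} of Colcombet, Fijalkow and Ohlmann \cite{CFO21},
who introduced it to control populations of identical finite-state agents.
Lemma~\ref{lem:cut} is their argument combined with the bound of \cite{LP04}.
What we add is the exact reduction of Sections~\ref{sec:petals}--\ref{sec:flows}.
The tuples of a first-order theory are not a population of independent agents:
they share objects, and these objects enter and leave the base repeatedly.

Finally, verification for e-bounded epistemic theories is shown decidable in
\cite{DLP13}. The positive half of Theorem~\ref{th:online} is essentially a
special case of that result. The negative half is our contribution.

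\section{Conclusion}\label{sec:conclusion}

We have shown that, given bounds for the base and the initial situation, the
existence of a bound is decidable for stratified action theories, and is
\textsc{Tower}-complete. On this class, one no longer needs to guess a bound or
to fit the theory to a pattern before verifying it. The result does not extend to
theories whose preconditions read the strata, for which the problem is
undecidable. We have also determined the bounded initial descriptions from which
online verification of bounded theories is decidable. They are exactly the
e-bounded ones.

Several questions remain. We have not determined the exact complexity for a fixed
number of strata, and our fourfold exponential per stratum may well be too large.
A practical procedure would analyze the flow networks directly, without
exploring states up to the cutoff. It would also be useful to identify limited
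forms of feedback that preserve decidability, since many natural theories owe
their boundedness to preconditions. Lastly, Theorem~\ref{th:online} classifies
initial descriptions while allowing arbitrary bounded dynamics. Agents that
begin with unknown objects need conditions on the dynamics instead, ensuring that
their knowledge depends on boundedly many names.

\end{document}
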